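\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Dominance Solvable Policies for Coopetitive Polymatrix Games\\ without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a coopetitive game each player wants to finish with the highest payoff, and may need her rivals' help to do so. Mahesh, Bishop, Dinh and Tran-Thanh study iterated three-player polymatrix games in which one player may alter the payoffs that the others receive from her, at a cost measured in the maximum norm. Their main result has two parts. A winning dominance solvable policy almost surely gives her the highest long-run payoff, ties allowed, if the opponents are consistent (for type-II policies, player 3 must be persistent). Moreover, such a policy can be found in polynomial time if one exists.

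We give a short and elementary proof of both parts. Every dominance solvable policy can be replaced, at no loss, by one that adds a constant to the payoff of an opponent's target action and subtracts the same constant from her other actions. This turns the linear programs of the original proof into an explicit formula, and a winning policy is found or ruled out in $O(nml)$ arithmetic operations, where $n,m,l$ are the numbers of actions. We also show by example that their separate guarantee for batch coordination policies against no-regret opponents fails as stated.
\end{abstract}

\section{Introduction}

Coopetition describes rivals who depend on one another. A firm may need its competitors to adopt its standard, and yet judge its success by whether it earns more than they do. Paying them to adopt the standard works against the firm twice, since the payment lowers its own score and raises theirs.

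Mahesh, Bishop, Dinh and Tran-Thanh~\cite{MBDT} model this tension by an iterated polymatrix game with three players. Player 1, the \emph{manipulator}, pays to alter the payoffs of two learning opponents. A \emph{dominance solvable} policy repeats one action and one alteration, chosen so that elimination of dominated actions leads the opponents to a target profile. The policy is \emph{winning} if the manipulator, net of her costs, does at least as well as both opponents at the target. Two assumptions on the opponents are used:
\begin{itemize}
\item A \textbf{consistent} agent learns an action that is her unique best response in every round.
\item A \textbf{persistent} agent learns an action that is eventually her unique best action in hindsight.
\end{itemize}

The main result of~\cite{MBDT}, given there as Theorems 4.1--4.3, is that winning dominance solvable policies win almost surely against such opponents, and can be found in polynomial time when they exist. The first part is proved by sandwich estimates, carried out separately for realised payoffs and for payoffs in hindsight. The second is proved by calling a linear programming solver for each of the $nml$ targets, with every entry of the altered matrices as a variable. Strict dominance is represented in those programs by a gap $\epsilon$ whose value is left open. We know of no other proof.

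Our contributions are as follows:
\begin{itemize}
\item We show that one number per opponent suffices to describe the manipulation (Lemma~\ref{lem:tilt}). Each target then has a single explicit candidate policy, which succeeds if any dominance solvable policy of that type and target wins (Theorem~\ref{thm:find}). This proves Theorem 4.3 of~\cite{MBDT} with no solver and no auxiliary gap, in $O(nml)$ operations. It is the main simplification.
\item We derive Theorems 4.1 and 4.2 of~\cite{MBDT} together, under their original hypotheses, from one fact about averages (Theorem~\ref{thm:win}). Here the idea is that of the original proof, and only the execution is shorter.
\item The same reduction finds winning batch coordination policies when they exist (Proposition~\ref{prop:batch}), and gives the best margin and cost of a winning dominance solvable policy (Corollary~\ref{cor:opt}). We do not reprove Theorem 4.4 of~\cite{MBDT}, on batch coordination against no-regret opponents, because it has a counterexample (Proposition~\ref{prop:counter}).
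\end{itemize}
The proofs are in Appendix~\ref{app}. The main result uses only Lemma~\ref{lem:tilt} and Theorems~\ref{thm:win} and~\ref{thm:find}, whose proofs invoke no outside result.

\subsection{Related Work}

Making a chosen profile dominant by payments goes back at least to Monderer and Tennenholtz~\cite{MT}, who express an outside party's cost through the players' gains from deviating. Ma, Wu and Zhu~\cite{MWZ} install dominant actions against no-regret learners, and bound the cost by counting the rounds in which the target is missed. Kolumbus, Halpern and Tardos~\cite{KHT} let the players themselves make payments, with the aim of raising their own payoffs. Han, Wu, Cheng and Zhu~\cite{HWCZ} avoid linear programming in a different redesign problem, with an outside designer, discrete rewards and an $\ell_1$ cost.

The manipulation we use is not new. Raising the target action and lowering the others by half of the largest gap, together with the matching lower bound in the maximum norm, appears in the analysis of policy poisoning by Ma, Zhang, Sun and Zhu~\cite{MZSZ}. Manipulations of this shape also occur in several worked examples of~\cite{MBDT}. Our counterexample rests on the known slowness of mean-based learners to react to a change of play~\cite{BMSW,DSS}.

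What we add concerns a manipulator who must outscore the players she influences. It is not evident that she should ever raise a rival's payoff, since she could lower the alternatives instead. We show that the symmetric manipulation is nevertheless best for her lead over both rivals at once.

\section{Preliminaries}

We use the model of~\cite{MBDT}. Players 1, 2 and 3 have action sets $[n]$, $[m]$ and $[l]$. At a profile $a=(a_1,a_2,a_3)=(i,j,k)$, the original game pays
\begin{align*}
w_1(a)&=A_0^{(1,2)}(i,j)+A_0^{(1,3)}(i,k),\\
w_2(a)&=A_0^{(2,1)}(i,j)+A_0^{(2,3)}(j,k),\\
w_3(a)&=A_0^{(3,1)}(i,k)+A_0^{(3,2)}(j,k).
\end{align*}
Throughout, $p\in\{2,3\}$ denotes an opponent and $q$ the other opponent. The manipulator may replace $A_0^{(p,1)}$ by $A_0^{(p,1)}+D_p$ for any real matrix $D_p$. Let $d_p=\|D_p\|_\infty$ be the largest absolute value of an entry of $D_p$. Her \emph{cost} is $d_2+d_3$, and the utilities become
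\[
u_1(a)=w_1(a)-d_2-d_3,\qquad u_p(a)=w_p(a)+D_p(a_1,a_p).
\]

\section{Problem Setting}

The game is repeated, and the manipulator knows the original matrices. In each round she chooses $D_2$ and $D_3$, and all players choose actions, possibly at random. Let $(i_t,j_t,k_t)$ be the actions realised in round $t$. We write $U_r^T$ for the average utility of player $r$ over the first $T$ rounds, and $U_r^\infty$ for its limit. The manipulator \emph{wins} if $U_1^\infty\ge U_2^\infty$ and $U_1^\infty\ge U_3^\infty$.

A set of rounds is \emph{negligible} if it contains $o(T)$ of the first $T$ rounds. An agent \emph{settles on} an action if, almost surely, she plays it outside a negligible set of rounds.

\begin{definition}[\textbf{Consistent Agent}]
An agent is consistent if she settles on an action whenever it is her unique best response in every round.
\end{definition}

\begin{definition}[\textbf{Persistent Agent}]
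Player 3 is persistent if she settles on an action $k^*$ whenever, almost surely, $k^*$ is for all large $T$ the unique maximiser of her payoff in hindsight, $k\mapsto\frac1T\sum_{t\le T}u_3(i_t,j_t,k)$.
\end{definition}

\section{Winning Policies}

We begin with the idea. Think of a manipulation of cost $d_p$ as a tax of $d_p$ on all of opponent $p$'s payoffs, followed by rebates between $0$ and $2d_p$. The tax costs $p$ exactly what it costs the manipulator, so it does not affect the race between them. It only sets the manipulator back against $q$. She should therefore give no rebate off the target, and levy the smallest tax that permits the rebate on the target. That tax is half of the rebate.

\subsection{Designing Dominance Solvable Games}

Fix a target $a^*=(i^*,j^*,k^*)$ and consider the conditions
\begin{align}
u_2(i^*,j^*,k)&>u_2(i^*,j,k) &&\text{for all } j\ne j^* \text{ and all } k, \label{eq:1}\\
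u_3(i^*,j,k^*)&>u_3(i^*,j,k) &&\text{for all } k\ne k^* \text{ and all } j, \label{eq:2}\\
u_3(i^*,j^*,k^*)&>u_3(i^*,j^*,k) &&\text{for all } k\ne k^*. \label{eq:3}
\end{align}
These are systems (1)--(3) of~\cite{MBDT} with their auxiliary variables removed.

\begin{definition}[\textbf{Dominance Solvable Policy}]
A policy that plays the same $(i^*,D_2,D_3)$ in every round is dominance solvable with target $a^*$ if it satisfies \eqref{eq:1} and \eqref{eq:2} (type I), or \eqref{eq:1} and \eqref{eq:3} (type II). Its \emph{leads} are $L_p=u_1(a^*)-u_p(a^*)$. It is \emph{winning} if $L_2,L_3\ge0$.
\end{definition}

Let $r_p(a)$ be the largest change in $w_p$ that $p$ can obtain by moving from $a_p$ to a different action, with the other two actions fixed. It may be negative, and is $-\infty$ if $p$ has only one action. The gains from deviating that the manipulator has to overcome are
\[
g_2=\max_k r_2(i^*,j^*,k),\qquad
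g_3=\begin{cases}\max_j r_3(i^*,j,k^*)&\text{for type I},\\ r_3(a^*)&\text{for type II}.\end{cases}
\]
The two types differ in nothing else. Put
\[
h_p=\tfrac12\max\{g_p,0\},\qquad
\sigma_p=w_1(a^*)-w_p(a^*)-2h_p-h_q,\qquad
\sigma=\min\{\sigma_2,\sigma_3\}.
\]

\begin{definition}[\textbf{Tilt}]
For $c_2,c_3\ge0$, the tilt $c=(c_2,c_3)$ towards $a^*$ is the policy that always plays $i^*$, with $D_p$ equal to $c_p$ in column $a_p^*$ and to $-c_p$ in every other column.
\end{definition}

A tilt costs $c_2+c_3$ and adds $2c_p$ to the advantage of $a_p^*$ over each other action. It is therefore dominance solvable exactly when
\begin{equation}\label{eq:dom}
2c_2>g_2\quad\text{and}\quad 2c_3>g_3,
\end{equation}
and in that case $c_p\ge h_p$ for both $p$. Its leads are
\begin{equation}\label{eq:lead}
L_p=w_1(a^*)-w_p(a^*)-2c_p-c_q=\sigma_p-2(c_p-h_p)-(c_q-h_q).
\end{equation}
No other manipulations are needed.

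\begin{lemma}\label{lem:tilt}
For every dominance solvable policy there is a dominance solvable tilt, of the same type and target, whose cost is no larger and whose two leads are no smaller.
\end{lemma}

\subsection{Dominance Solvable Policies}

We now state the two parts of the main result. The first contains Theorems 4.1 and 4.2 of~\cite{MBDT}.

\begin{theorem}\label{thm:win}
Let the manipulator use a dominance solvable policy with target $a^*$, and let player 2 be consistent. Let player 3 be consistent if the policy has type I, and persistent if it has type II. Then, almost surely, $U_r^\infty=u_r(a^*)$ for $r=1,2,3$. In particular, if the policy is winning, then
\[
\mathbb P\big(U_1^\infty\ge U_2^\infty\text{ and }U_1^\infty\ge U_3^\infty\big)=1.
\]
\end{theorem}

The second contains Theorem 4.3 of~\cite{MBDT}.

\begin{theorem}\label{thm:find}
Fix a type. A winning dominance solvable policy with target $a^*$ exists if and only if
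\begin{equation}\label{eq:test}
\sigma>0,\qquad\text{or}\qquad \sigma=0\text{ and }g_2,g_3<0.
\end{equation}
In that case the tilt $c_p=h_p+\sigma/4$ is such a policy. Testing all targets finds a winning dominance solvable policy, or shows that none exists, in $O(nml)$ arithmetic operations and comparisons.
\end{theorem}

The operation count does not depend on the size of the payoffs. When $\sigma>0$, both leads of this tilt are positive. Against the opponents of Theorem~\ref{thm:win}, the manipulator is then almost surely strictly ahead at every sufficiently large horizon.

\subsection{Batch Coordination Policies}

A \emph{batch coordination policy} follows one type-I policy for the first half of a horizon $T$, and another for the second half. It is \emph{winning} if, for each opponent, the two leads have a positive sum.\footnote{The displayed definition in~\cite{MBDT} has misprinted indices. This is the version used in the proof of Theorem 4.4 there.} Applying Lemma~\ref{lem:tilt} to each half gives Theorem 4.5 of~\cite{MBDT}.

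\begin{proposition}\label{prop:batch}
A winning batch coordination policy with targets $a$ and $b$ exists if and only if $\Sigma=\min_p\{\sigma_p(a)+\sigma_p(b)\}$ is positive. In that case one is obtained by using the tilt $c_p=h_p+\Sigma/8$ in each half, with $h_p$ computed for the target of that half. All pairs of targets can be tested in $O(n^2m^2l^2)$ operations.
\end{proposition}

Theorem 4.4 of~\cite{MBDT} asserts that such a policy almost surely puts the manipulator level or ahead, for all large $T$, against no-regret opponents. These are opponents whose total payoff is at least that of their best fixed action, up to $o(T)$. The proof treats the second half by symmetry with the first. However, an opponent can have small regret over the whole horizon without ever moving to the second target.

\begin{proposition}\label{prop:counter}
There are a game with two actions per player, a winning batch coordination policy, and no-regret opponents for which $\mathbb P(U_1^T\ge U_2^T)\to0$ as $T\to\infty$ through even horizons.
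\end{proposition}

Player 2 in the example uses multiplicative weights, which is among the no-regret algorithms in the experiments of~\cite{MBDT}. The example does not affect the results on dominance solvable policies.

\section{Additional Objectives}

The manipulator may also want a large \emph{margin} $\min\{L_2,L_3\}$ or a small cost. For a given target, the same tilts serve both aims.

\begin{corollary}\label{cor:opt}
Fix a type and a target satisfying \eqref{eq:test}. Among winning dominance solvable policies of that type and target, the supremum of the margin is $\sigma$ and the infimum of the cost is $h_2+h_3$. If $g_2,g_3<0$, both are attained by leaving the game unaltered. Otherwise neither is attained, and for $0<\epsilon\le\sigma/3$ the tilt $c_p=h_p+\epsilon$ is winning, with margin $\sigma-3\epsilon$ and cost $h_2+h_3+2\epsilon$.
\end{corollary}

\section{Social Distancing Game}

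We illustrate the formula on the first example of~\cite{MBDT}. Each player picks one of twelve positions on a clock face, and earns the sum of her distances to the other two, measured around the circle. Write $\delta$ for this distance. At the target $(12,6,6)$ the original payoffs are $12$, $6$ and $6$. By the triangle inequality,
\[
w_2(12,j,k)-w_2(12,6,k)=\delta(12,j)+\delta(j,k)-6-\delta(6,k)\le\delta(12,j)+\delta(j,6)-6=0,
\]
with equality at $k=6$. By symmetry, $g_2=g_3=0$ for type I, so $h_2=h_3=0$ and $\sigma=6$. The tilt $(\epsilon,\epsilon)$ is therefore winning for $0<\epsilon\le2$, with margin $6-3\epsilon$. On the row that is played, it agrees with the manipulation of arbitrarily small cost given in~\cite{MBDT}.

\section{Conclusions and Further Work}

In the three-player model of~\cite{MBDT}, the existence of a winning dominance solvable policy is decided by two explicit numbers per target, together with a sign check in the case of a tie. The policy itself is given by a formula, and its long-run guarantee follows because a negligible set of rounds does not change an average.

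Our reduction relies on the maximum norm, under which lowering many entries costs no more than lowering one. Other costs would need a different argument. It would also be useful to determine which two-phase policies win against every no-regret opponent.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Put $c_p=\frac12\big(D_p(i^*,a_p^*)+d_p\big)$, so that $0\le c_p\le d_p$. The tilt $c$ thus costs no more than the given policy. Every entry of $D_p$ is at least $-d_p$, so $D_p$ adds at most $2c_p$ to the advantage of $a_p^*$ over any other action. The tilt adds exactly $2c_p$, so it inherits the dominance conditions. Finally, the lead of the given policy over $p$ is
\[
w_1(a^*)-w_p(a^*)-2c_p-d_q,
\]
which is at most the lead \eqref{eq:lead} of the tilt because $d_q\ge c_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:win}]
We use one fact: if a bounded sequence equals $v$ outside a negligible set of rounds, then its averages tend to $v$. Indeed, the sum of its first $T$ terms is $vT+o(T)$.

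By \eqref{eq:1}, action $j^*$ is player 2's unique best response in every round, so she settles on it. For type I, player 3 settles on $k^*$ in the same way, by \eqref{eq:2}. For type II, the fact shows that, almost surely, the payoff in hindsight of each action $k$ tends to $u_3(i^*,j^*,k)$. By \eqref{eq:3}, action $k^*$ is then the unique best of these finitely many actions for all large $T$, so the persistent player 3 settles on it.

A union of two negligible sets is negligible. In either case, therefore, $a^*$ is almost surely played outside a negligible set, and the fact gives $U_r^T\to u_r(a^*)$ for each $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Suppose that \eqref{eq:test} holds, and let $c_p=h_p+\sigma/4$. If $\sigma>0$, then $2c_p>2h_p\ge g_p$. If $\sigma=0$, then $2c_p=0>g_p$. So \eqref{eq:dom} holds, and \eqref{eq:lead} gives $L_p=\sigma_p-3\sigma/4\ge\sigma/4\ge0$.

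Conversely, suppose that a winning dominance solvable policy with target $a^*$ exists. By Lemma~\ref{lem:tilt} we may take it to be a tilt $c$, and then $c_p\ge h_p$ for both $p$. Now \eqref{eq:lead} gives $\sigma_p\ge L_p\ge0$, so $\sigma\ge0$. If some $\sigma_p$ is $0$, then \eqref{eq:lead} forces $c_2=h_2$ and $c_3=h_3$. In that case \eqref{eq:dom} reads $\max\{g_p,0\}>g_p$ for both $p$, that is, $g_2,g_3<0$.

It remains to count operations. For each $(i,k)$, one pass finds the two largest entries of the list $w_2(i,\cdot,k)$, and these give $r_2(i,j,k)$ for every $j$. The same applies to $r_3$. Each maximum defining $g_2$ or $g_3$ is computed once per pair $(i^*,j^*)$ or $(i^*,k^*)$. All of this takes $O(nml)$ operations, after which each target is tested in constant time.
\end{proof}

\noindent
This completes the proof of the main result. The remaining proofs concern the supplementary statements.

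\begin{proof}[Proof of Proposition~\ref{prop:batch}]
By Lemma~\ref{lem:tilt} and \eqref{eq:lead}, the two leads over $p$ sum to at most $\sigma_p(a)+\sigma_p(b)$. Hence $\Sigma>0$ is necessary. If $\Sigma>0$, the stated tilts satisfy \eqref{eq:dom}, and their leads over each opponent sum to at least $\Sigma-6\Sigma/8>0$. Once every $\sigma_p$ has been computed, each pair of targets is tested in constant time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let
\[
A_0^{(1,2)}=\begin{bmatrix}0&0\\0&4\end{bmatrix},\qquad
A_0^{(2,1)}=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad
A_0^{(3,1)}=\begin{bmatrix}0&-1\\0&-1\end{bmatrix},
\]
and let the other three matrices be zero. The manipulator alters nothing. She plays action 1 in the first half and action 2 in the second, with targets $(1,1,1)$ and $(2,2,1)$. Both halves satisfy \eqref{eq:1} and \eqref{eq:2}. Her leads are $-2$ and $3$ over player 2, and $0$ and $4$ over player 3, so the policy is winning.

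Player 3 always plays her dominant action 1 and has no regret. In round $t+1$, player 2 plays $j$ with probability proportional to $\exp\big(S_t(j)/\sqrt{t+1}\big)$, where $S_t(j)$ is the total that $j$ would have earned in the first $t$ rounds. The difference $S_t(1)-S_t(2)$ equals $2t$ for $t\le T/2$, and $3T/2-t$ for $T/2\le t\le T$. It is thus always at least $t/2$. The number $N$ of rounds in which she plays action 2 therefore satisfies
\[
\mathbb E N\le C:=\sum_{t\ge0}\exp\Big(-\frac{t}{2\sqrt{t+1}}\Big)<\infty .
\]
Her total payoff is at least $T-2N$ and her best fixed action earns $T$, so her expected regret is at most $2C$. The manipulator's total is at most $4N$. Hence $U_1^T\ge U_2^T$ requires $N\ge T/6$, which has probability at most $6C/T$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Replace a given policy by the tilt $c$ of Lemma~\ref{lem:tilt}. Since $c_p\ge h_p$, the given policy costs at least $h_2+h_3$, and by \eqref{eq:lead} its margin is at most $\sigma$. Equality in either bound forces $c=(h_2,h_3)$. This tilt satisfies \eqref{eq:dom} exactly when $g_2,g_3<0$, in which case it is the zero tilt and attains both bounds. Otherwise $\sigma>0$ by \eqref{eq:test}, and the claims about $c_p=h_p+\epsilon$ follow from \eqref{eq:dom} and \eqref{eq:lead}.
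\end{proof}

\end{document}
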